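\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\emph{Step #1:}}\ }

\begin{document}

\title[Spectral clustering for unbounded density function]{On the sharp condition for consistency of spectral clustering for unbounded density function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study graph Laplacians built on independent samples from a measurable density $\rho$ which need not be bounded from above or below. We prove that their eigenvalues and eigenvectors converge under the Carleman type condition $\sum_p(\|\rho\|_p\|1/\rho\|_p)^{-1}=\infty$, and that in every dimension $d\ge2$ no weaker bound on these moments suffices. Beyond the threshold, spectral clustering can alternate forever between two different partitions, however slowly the bandwidth decreases. The same series is the exact threshold for the density of smooth functions in the Sobolev space with weight $\rho^2$, which sharpens a criterion of Zhikov. In dimension one, a positive lower bound on $\rho$ is enough for the unnormalized Laplacian.
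\end{abstract}

\maketitle

\section{Introduction}

Let $D\subset\R^d$ be a bounded connected open set with Lipschitz boundary. Let $X_1,X_2,\dots$ be independent samples from a probability measure $\nu=\rho\,dx$ on $D$, and put $\nu_n=\frac1n\sum_{i\le n}\delta_{X_i}$. Fix a bounded, radial, radially nonincreasing probability density $\eta(z)=\eta(|z|)$ which vanishes for $|z|>1$ and has $\eta(1/2)>0$. For a bandwidth $\ep=\ep_n$, write
$$\eta_\ep(z)=\ep^{-d}\eta(z/\ep),\qquad \sigma=\int z_1^2\eta(z)\,dz,\qquad \deg_n=\eta_\ep*\nu_n .$$
Spectral clustering partitions the sample using the first eigenvectors of the graph Laplacian
$$L_nu(X_i)=\frac{2}{\sigma\ep^2n\,\deg_n(X_i)^{\gamma-1}}\sum_{j=1}^n\eta_\ep(X_i-X_j)\big(u(X_i)-u(X_j)\big).$$
Here $\gamma=1$ gives the unnormalized Laplacian and $\gamma=2$ the normalized one. The operator $L_n$ is self-adjoint in $L^2(m_n)$, where $m_n=\deg_n^{\gamma-1}\nu_n$, and its quadratic form is
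$$G_n(u)=\frac1{\sigma\ep^2n^2}\sum_{i,j}\eta_\ep(X_i-X_j)\big(u(X_i)-u(X_j)\big)^2 .$$
The expected limit is the Neumann operator $L=-\rho^{-\gamma}\operatorname{div}(\rho^2\nabla\,\cdot\,)$ in $L^2(m)$, where $m=\rho^\gamma dx$. It is defined by the form
$$G(u)=\int_D|\nabla u|^2\rho^2dx\qquad\text{on}\qquad \cW=\{u\in W^{1,1}(D):G(u)<\infty\}.$$
We denote the eigenvalues of $L_n$ and $L$, in increasing order, by $\lambda_k^n$ and $\lambda_k$. The closure of the smooth functions $C^\infty(\R^d)|_D$ in $\cW$, for the norm $(G(u)+\|u\|_{L^2(m)}^2)^{1/2}$, is denoted by $\cH$.

Our goal is to determine how large $\rho$ and $1/\rho$ may be if the spectrum of $L_n$ is to converge to that of $L$.

\subsection{Motivation and Related Work}

For a fixed bandwidth, the consistency of spectral clustering was analyzed by von Luxburg, Belkin and Bousquet \cite{LBB}. Garc\'ia Trillos and Slep\v{c}ev \cite{GS18} treated $\ep_n\to0$ for continuous densities bounded between two positive constants. They require $\ep_n$ to be much larger than the $\infty$-Wasserstein distance $W_\infty(\nu,\nu_n)$, which they estimated in \cite{GS15}. Rates of convergence were later obtained for more regular densities, again with two-sided bounds; see for instance \cite{GGHS,CG}. Divol \cite{Div} studies a different comparison, between the empirical Laplacian and the population Laplacian with the same kernel, on metric measure spaces.

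Liu, Liu and Lu \cite{LLL} proposed to remove the bounds on the density. In dimension one they proved that $W_\infty(\nu,\nu_n)$ is at most of order $n^{-1/2}$ for every density bounded from below, and they also treated zeros of finite order. They outlined how consistency should follow once $\ep_n$ exceeds their rates, and they left higher dimensions open.

We show that in higher dimensions there is an obstruction which no bound on $W_\infty$ can remove. It comes from the fact that $\cH$ may be smaller than $\cW$. Examples of this Lavrentiev phenomenon were given by Chiad\`o Piat and Serra Cassano \cite{CS} and by Zhikov \cite{Z98}. Fractal examples are in \cite{BDS}, and logarithmic borderline examples for related integrands are in \cite{BS}. The best sufficient moment condition that we know of is due to Zhikov \cite{Z13}, and was extended to metric spaces in \cite{APS}. In our notation it reads
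\begin{equation}\label{zhikov}
\liminf_{p\to\infty}\frac{\|\rho\|_p\,\|1/\rho\|_p}{p}<\infty .
\end{equation}
(Zhikov also allows a Muckenhoupt factor in the weight.) Throughout, $\|\cdot\|_p$ is the norm of $L^p(D,dx/|D|)$, so it is nondecreasing in $p$.

\subsection{Main Results}

We call a deterministic sequence $\ep_n\to0$ \emph{admissible} if
\begin{equation}\label{adm}
\frac n{\log n}\,\inf_{x\in D}\nu\big(B(x,t\ep_n)\big)\longrightarrow\infty\qquad\text{for every }t>0 .
\end{equation}
When $\rho$ has a positive lower bound, this is the usual connectivity condition $n\ep_n^d/\log n\to\infty$. When $1/\rho$ lies in every $L^p$, H\"older's inequality shows that it holds if $n\ep_n^{d'}\to\infty$ for some $d'>d$.

We say that $L_n$ is \emph{consistent} if almost surely the following holds for every $k$. First, $\lambda_k^n\to\lambda_k$. Second, for any eigenvectors $u_n$ of $L_n$ with eigenvalue $\lambda^n_k$ and unit norm in $L^2(m_n)$, there are eigenfunctions $f_n$ of $L$, with eigenvalue $\lambda_k$ and unit norm in $L^2(m)$, such that
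$$\frac1n\sum_{i=1}^n|u_n(X_i)-f_n(X_i)|^2\longrightarrow0 .$$

\begin{theorem}\label{T1}
Let $d\ge1$ and $\gamma\in\{1,2\}$. Assume that
\begin{equation}\label{carleman}
\sum_{p=1}^\infty\frac1{\|\rho\|_p\,\|1/\rho\|_p}=\infty .
\end{equation}
Then $L$ has discrete spectrum, $\cH=\cW$, and $L_n$ is consistent for every admissible sequence $\ep_n$.
\end{theorem}

\begin{rem}
No continuity of $\rho$ is assumed. Since the terms of \eqref{carleman} are nonincreasing, \eqref{zhikov} implies \eqref{carleman}. The converse fails, for example when the product of the norms grows like $p\log p$.
\end{rem}

The next theorem shows that consistency can fail as soon as the series is allowed to converge. In that case the clusters need not have any limit.

\begin{theorem}\label{T2}
Let $d\ge2$, and let $(A_p)$ and $(B_p)$ be nondecreasing positive sequences with $\sum_p(A_pB_p)^{-1}<\infty$. There is a density $\rho$ on $D=(-1,4)\times(0,1)^{d-1}$ with
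\begin{equation}\label{class}
\|\rho\|_p=O(A_p),\qquad \|1/\rho\|_p=O(B_p),
\end{equation}
and there are disjoint cubes $D_1,D_2\subset D$, each of probability at least $0.49$, with the following property. For $\gamma\in\{1,2\}$ and every admissible sequence with $\inf_n\ep_{n+1}/\ep_n>0$, almost surely:
\begin{enumerate}[(a)]
\item $\limsup_n\lambda_2^n\ge2\liminf_n\lambda_2^n>0$;
\item for infinitely many $n$, every second eigenvector of $L_n$ has one sign on at least $99\%$ of the sample points in $D_1$, and the opposite sign on at least $99\%$ of those in $D_2$;
\item for infinitely many $n$, every second eigenvector has the same sign on at least $99\%$ of the sample points in $D_1\cup D_2$.
\end{enumerate}
\end{theorem}

The choice $B_p=1$ gives a density with a positive lower bound, and the choice $A_p=1$ gives a bounded density. On the line, a positive lower bound rules out such behavior for the unnormalized Laplacian.

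\begin{theorem}\label{T3}
Let $D=(0,1)$, $\gamma=1$ and $\operatorname{ess\,inf}\rho>0$. If $\ep_n\to0$ and $n\ep_n/\log n\to\infty$, then $L_n$ is consistent.
\end{theorem}

We now describe the proofs. For Theorem \ref{T1}, we show that every limit point of $\lambda_k^n$ lies between the $k$-th eigenvalues of $G$ on $\cW$ and on $\cH$. As in \cite{MP,CCS}, we count sample points in small cells instead of estimating $W_\infty(\nu,\nu_n)$. Then we prove that $\cH=\cW$. Like Zhikov, we use Lipschitz truncation. To reach \eqref{carleman}, we average the truncations over many levels, with weights taken from the series.

For Theorem \ref{T2}, we build an electrical network which accumulates on a Cantor set. It carries a current of small energy, and it also admits a potential drop of bounded energy which is locally constant on the wires. At a sparse set of scales the wires are made very thin. Depending on $\ep$, the graph then sees either the current or the potential drop. The geometry is inspired by Sobolev maps which send a Cantor set to a set of positive area \cite{Mu,KKMOZ}. A similar divergence condition is shown in \cite{KKMOZ} to be sharp for mappings of finite distortion.

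Together, the first two theorems give a complete answer for moment classes.

\begin{Corollary}\label{C1}
Let $d\ge2$, $\gamma\in\{1,2\}$, and let $(A_p)$, $(B_p)$ be nondecreasing positive sequences. The following are equivalent.
\begin{enumerate}[(i)]
\item $\sum_p(A_pB_p)^{-1}=\infty$.
\item $L_n$ is consistent for every $D$, every density satisfying \eqref{class}, and every admissible sequence.
\item $\cH=\cW$ for every $D$ and every density satisfying \eqref{class}.
\end{enumerate}
\end{Corollary}

\subsection{Discussion}

Consider the densities with a positive lower bound which satisfy
$$\int_D\exp\Big(\frac{\rho}{\log^a(e+\rho)}\Big)dx<\infty .$$
If $a\le1$, then $\|\rho\|_p=O(p\log p)$. So spectral clustering is consistent whenever $\ep_n\to0$ and $n\ep_n^d/\log n\to\infty$, just as for the uniform density. If $a>1$ and $d\ge2$, it can fail: apply Theorem \ref{T2} with $B_p=1$ and $A_p=p\log^{a'}(p+1)$, where $1<a'<a$.

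Theorem \ref{T3} proves the consistency announced in \cite{LLL} for densities bounded from below, and lowers the required bandwidth from $n^{-1/2}$ to $\log n/n$. For $d\ge2$, the condition $W_\infty(\nu,\nu_n)\ll\ep_n\ll1$ does not imply consistency. Indeed, the measure in Theorem \ref{T2} has compact connected support, so $W_\infty(\nu,\nu_n)\to0$ almost surely \cite[Theorem 1.3]{JR}, while $\ep_n$ may tend to zero as slowly as one likes.

Section 2 fixes notation and collects the tools. Sections 3.1--3.3 contain the proofs of the three theorems, and Section 3.4 that of the corollary.

\section{Preliminaries and notations}

\subsection{Notations}

The letters $c,C$ denote positive constants independent of $n$. We write $M$ for the Hardy--Littlewood maximal operator, applied to functions extended by zero outside $D$. Except in Section 3.3, we assume that
\begin{equation}\label{I}
\rho\in L^{p_1},\qquad 1/\rho\in L^{p_2},\qquad 2<p_1,p_2<\infty,\qquad \frac\gamma{p_1}+\frac2{p_2}<\frac2d .
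\end{equation}
This follows from either \eqref{carleman} or \eqref{class}, since each makes all the moments finite. Define $1<q<2<s<\infty$ by
$$\frac1q=\frac12+\frac1{p_2},\qquad \frac2s+\frac\gamma{p_1}=1,\qquad\text{so that}\qquad \frac1q-\frac1s<\frac1d .$$

For $t\in\{\frac1{20},\frac1{21},\dots\}$, fix a maximal $t\ep$-separated set $\{x_Q\}$ in $D$, and partition $D$ into its Voronoi cells $Q$. We call them \emph{$t$-cells}. They satisfy
$$D\cap B(x_Q,t\ep/2)\subset Q\subset B(x_Q,t\ep),\qquad |Q|\ge c(t\ep)^d .$$
For a function $F$ on the sample, let $[F]_n$ be the function equal to $|Q|^{-1}\int_QF\,d\nu_n$ on each cell $Q$. Thus $\int[F]_n\,dx=\int F\,d\nu_n$. We put $\mu_n=[\deg_n^{\gamma-1}]_n$.

\subsection{Useful lemmas}

The first lemma follows from H\"older's inequality, the Sobolev--Poincar\'e inequality and Rellich's theorem.

\begin{lemma}\label{sob}
If $u\in\cW$ has Lebesgue mean $\bar u$, then
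$$\|u-\bar u\|_s\le C\|\nabla u\|_q\le C\|1/\rho\|_{p_2}G(u)^{1/2},$$
where $C$ depends only on $D,q,s$. The embedding $W^{1,q}(D)\subset L^s(D)$ is compact, and $L^s(D)$ embeds continuously in $L^2(m)$ and $L^2(\nu)$. In particular $G$ is closed and has discrete spectrum, both on $\cW$ and on $\cH$.
\end{lemma}

\begin{lemma}[Lipschitz truncation]\label{lip}
Let $u\in W^{1,1}(D)$, $g=|\nabla u|$ and $T>0$. There is a $CT$-Lipschitz function on $\R^d$ which agrees with $u$ almost everywhere on $D\cap\{Mg\le T\}$. Moreover,
$$|\{Mg>T\}|\le \frac CT\int_{\{g>T/2\}}g\,dx .$$
Here $C$ depends only on $D$.
\end{lemma}

This is standard. The domain $D$, with Lebesgue measure, is doubling and supports a $1$-Poincar\'e inequality. Hence $|u(x)-u(y)|\le C|x-y|(Mg(x)+Mg(y))$ outside a null set \cite[Theorem 3.2]{HK}, and McShane's extension applies. The last assertion is the weak type inequality for $M$.

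\begin{lemma}\label{count}
Let $\ep_n$ be admissible and $t>0$. For each $n$, take a deterministic partition of $D$ whose members each contain a set $D\cap B(x,t\ep_n/2)$ with $x\in D$. Then almost surely
$$\max_Q\Big|\frac{\nu_n(Q)}{\nu(Q)}-1\Big|\longrightarrow0 .$$
\end{lemma}

\begin{proof}
By \eqref{adm}, the partition has at most $n$ members for large $n$. By Chernoff's inequality, the maximum exceeds $\xi\in(0,1)$ with probability at most $2n\exp(-\xi^2n\min_Q\nu(Q)/3)$. This is summable by \eqref{adm}.
\end{proof}

From now on $\ep_n$ is admissible, and we work on the event that the conclusion of Lemma \ref{count} holds for the $t$-cells for all $t\in\{\frac1{20},\frac1{21},\dots\}$. For fixed $t$ and large $n$ we then have
\begin{equation}\label{dom}
\ep^{-d}\nu_n\big(\overline B(y,\ep)\big)\le2\ep^{-d}\nu\big(B(x,2\ep)\big)\le CM\rho(x)\qquad\text{if $x,y$ lie in the same $t$-cell.}
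\end{equation}

\begin{lemma}\label{blow}
The following statements hold.
\begin{enumerate}
\item If $x\in D$ is a Lebesgue point of $\rho$ and $|y_n-x|\le\ep$, then the measures $\ep^{-d}\nu_n(y_n+\ep\,\cdot\,)$ converge vaguely to $\rho(x)\,dz$.
\item For each $t$, $[1]_n\to\rho$ in $L^{p_1}$ and $\mu_n\to\rho^\gamma$ in $L^{p_1/\gamma}$. In particular $\nu_n\to\nu$ and $m_n\to m$ weakly.
\item $G_n(\phi)\to G(\phi)$ for every $\phi\in C^\infty(\R^d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (1) is true with $\nu$ in place of $\nu_n$, by the definition of a Lebesgue point. If $\zeta$ is Lipschitz with compact support, a comparison on each $t$-cell gives
$$\ep^{-d}\Big|\int\zeta\Big(\frac{y-y_n}\ep\Big)\,d(\nu_n-\nu)(y)\Big|\le C_\zeta\,(t+o(1))\,M\rho(x).$$
Letting $t\to0$ proves (1).

Put $e_n(y)=\sigma^{-1}\ep^{-2}\int\eta_\ep(y-y')|\phi(y)-\phi(y')|^2d\nu_n(y')$. The kernel $\eta$ is bounded, compactly supported and continuous almost everywhere. So (1) and Taylor's formula give $\deg_n(y_n)\to\rho(x)$ and $e_n(y_n)\to\rho(x)|\nabla\phi(x)|^2$. By Lemma \ref{count} and Lebesgue's differentiation theorem, $[1]_n\to\rho$ almost everywhere. Hence
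$$[\deg_n]_n\to\rho^2,\qquad [e_n]_n\to\rho^2|\nabla\phi|^2\qquad\text{almost everywhere}.$$
By \eqref{dom}, we have $[1]_n\le CM\rho$, and the other two functions are at most $C(M\rho)^2$. Since $M\rho\in L^{p_1}$ and $G_n(\phi)=\int[e_n]_n\,dx$, dominated convergence gives (2) and (3).
\end{proof}

For functions $u_n$ on the sample and $u\in L^s(D)$, we write $u_n\to u$ if
\begin{equation}\label{conv}
\|u_n-\phi\|_{L^2(m_n)}\to\|u-\phi\|_{L^2(m)}\quad\text{and}\quad\|u_n-\phi\|_{L^2(\nu_n)}\to\|u-\phi\|_{L^2(\nu)}
\end{equation}
for all $\phi\in C(\overline D)$. This is a form of the $TL^2$ convergence of \cite{GS18}. Taking $\phi$ close to $u$ in $L^s$ shows that limits are unique, and that they respect linear combinations and inner products. It also shows that \eqref{conv} remains true when the integrals are restricted to a cube.

\section{Convergence of graph Laplacian}

\subsection{Proof of Theorem \ref{T1}}

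The theorem follows from Lemma \ref{sob} together with Lemmas \ref{HW} and \ref{sand} below. Only Lemma \ref{HW} uses the full strength of \eqref{carleman}.

\begin{lemma}\label{HW}
If \eqref{carleman} holds, then $\cH=\cW$.
\end{lemma}

\begin{proof}
\step{1} We regularize the moments. For $j\ge0$ put
$$\alpha_j=\inf_{p\ge24}64^{j/p}\|\rho\|_p,\qquad \beta_j=\inf_{p\ge24}64^{j/p}\|1/\rho\|_p,\qquad\Lambda_j=\alpha_j\beta_j .$$
These sequences are positive and nondecreasing, and $\Lambda_{j+1}\le\sqrt2\,\Lambda_j$. The choice $p=j$ and \eqref{carleman} show that $\sum_j\Lambda_j^{-1}=\infty$. Markov's inequality gives
\begin{equation}\label{markov}
|\{\rho>\alpha_j\}|\le64^{-j}|D|,\qquad|\{1/\rho>\beta_j\}|\le64^{-j}|D| .
\end{equation}

\step{2} Let $u\in\cW$ and $g=|\nabla u|$. Then $g\in L^{3/2}$, since $1/\rho\in L^6$. Put
$$E_j=D\cap\{Mg>2^j\},\qquad \xi_j=4^j\int_{E_j}\rho^2dx .$$
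We claim that
\begin{equation}\label{xi}
\sum_j\Lambda_j^{-2}\xi_j<\infty .
\end{equation}
Outside the second set in \eqref{markov} we have $\beta_j^{-2}\le\rho^2$. On that set we use H\"older's inequality. By Lemma \ref{lip},
$$\frac{4^j|E_j|}{\beta_j^2}\le C2^j\int_{\{g>2^{j-1}\}}g\rho^2dx+C2^j\,64^{-j/3}\|g\|_{3/2}.$$
Since $\sum_j2^j\mathbf 1_{\{g>2^{j-1}\}}\le4g$ and $G(u)<\infty$, the right side is summable in $j$. The first bound in \eqref{markov} gives
$$\xi_j\le4^j\alpha_j^2|E_j|+C4^j\,64^{-j/2}\|\rho\|_4^2 .$$
These two estimates prove \eqref{xi}.

\step{3} Let $u_j$ be the truncation of $u$ at level $2^j$ given by Lemma \ref{lip}. It belongs to $\cH$, by mollification and dominated convergence. Almost everywhere,
$$|\nabla u_j-\nabla u|\le(g+C2^j)\mathbf 1_{E_j}.$$
Given $J$, choose $J'$ such that $S=\sum_{j=J}^{J'}\Lambda_j^{-1}\ge1$. Put $t_j=(S\Lambda_j)^{-1}$ and $v_J=\sum_{j=J}^{J'}t_ju_j\in\cH$. The weights $t_j$ sum to one and the sets $E_j$ decrease, so
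$$|\nabla v_J-\nabla u|\le g\mathbf 1_{E_J}+C\sum_{j=J}^{J'}t_j2^j\mathbf 1_{E_j}.$$
For $i\le j$ we have $t_i\le2^{(j-i)/2}t_j$. Therefore
$$\int_D\Big(\sum_jt_j2^j\mathbf 1_{E_j}\Big)^2\rho^2dx\le2\sum_{i\le j}t_it_j2^{i-j}\xi_j\le C\sum_jt_j^2\xi_j\le C\sum_{j\ge J}\Lambda_j^{-2}\xi_j .$$
By \eqref{xi} and $|E_J|\to0$, we get $G(v_J-u)\to0$ as $J\to\infty$. Add a constant to $v_J$ so that it has the same mean as $u$. Then $v_J\to u$ in $L^2(m)$ by Lemma \ref{sob}, and so $u\in\cH$.
\end{proof}

\begin{lemma}\label{comp}
Assume \eqref{I}. Suppose that $G_n(u_n)+\|u_n\|_{L^2(m_n)}$ is bounded along a sequence of indices. Then a subsequence converges in the sense of \eqref{conv}. Along any subsequence with $u_n\to u$, we have $u\in\cW$ and $G(u)\le\liminf G_n(u_n)$.
\end{lemma}

\begin{proof}
\step{1} Fix $t$; constants may depend on it. Let $U_Q$ be the average of $u_n$ over the sample points in the $t$-cell $Q$. Put $U_n=\sum_QU_Q\mathbf 1_Q$ and $\rho_Q=\nu(Q)/|Q|$. By Jensen's inequality,
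\begin{equation}\label{jensen}
\sum_Q|Q|\rho_Q^{-p_2}\le\int_D\rho^{-p_2}dx .
\end{equation}
In particular $\rho_Q\ge c\ep^{d/p_2}$. Keeping in $G_n$ only the pairs which lie in a common cell, we get
$$G_n(u_n)\ge c\ep^{-d-2}\sum_Q\nu_n(Q)\int_Q|u_n-U_Q|^2d\nu_n\ge c\ep^{d/p_2-2}\|u_n-U_n\|^2_{L^2(\nu_n)} .$$
Also $\deg_n\le C\ep^{-d/p_1}$, by \eqref{dom} and H\"older's inequality. So \eqref{I} implies
\begin{equation}\label{fluct}
\|u_n-U_n\|_{L^2(\nu_n)}+\|u_n-U_n\|_{L^2(m_n)}\to0 .
\end{equation}
Write $Q\sim Q'$ if $|x_Q-x_{Q'}|\le3t\ep$. Each cell has a bounded number of neighbors, and points of neighboring cells are within distance $\ep/2$. Jensen's inequality for $\nu_n\otimes\nu_n$ on each $Q\times Q'$ gives
\begin{equation}\label{cells}
\ep^{d-2}\sum_{Q\sim Q'}\rho_Q\rho_{Q'}|U_Q-U_{Q'}|^2\le CG_n(u_n).
\end{equation}

\step{2} We prove compactness. Let $g_n=\ep^{-1}\sum_{Q'\sim Q}|U_Q-U_{Q'}|$ on $Q$. By \eqref{jensen}, \eqref{cells} and H\"older's inequality, $\|g_n\|_q\le C$. Define
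$$\widetilde u_n=\frac{\sum_QU_Q\zeta_Q}{\sum_Q\zeta_Q},\qquad\zeta_Q(x)=(2t\ep-|x-x_Q|)_+ .$$
Then $|\nabla\widetilde u_n|\le Cg_n$ and $|\widetilde u_n-U_n|\le C\ep g_n$ on $D$. Since $g_n$ is constant on cells of volume at least $c\ep^d$,
$$\|\widetilde u_n-U_n\|_s\le C\ep^{1-d(1/q-1/s)}\|g_n\|_q\to0 .$$
Thus $U_n$ minus the mean of $\widetilde u_n$ is bounded in $L^s$. By Lemma \ref{blow}(2) it is also bounded in $L^2(m_n)$. In view of \eqref{fluct}, the means are bounded, and so $\widetilde u_n$ is bounded in $W^{1,q}(D)$.

Along a subsequence, therefore, $U_n\to u$ in $L^s$ for some $u\in W^{1,q}(D)$. For $\phi\in C(\overline D)$, uniform continuity and Lemma \ref{blow}(2) give
$$\int|U_n-\phi|^2dm_n=\int_D|U_n-\phi|^2\mu_n\,dx+o(1)\longrightarrow\int|u-\phi|^2dm ,$$
and likewise for $\nu_n$. With \eqref{fluct}, this shows that $u_n\to u$.

\step{3} Suppose that $u_n\to u$. Passing to a subsequence, we may assume that $G_n(u_n)$ converges to its lower limit. By Step 2 and uniqueness of limits, $u\in W^{1,q}(D)$, and $U_n\to u$ in $L^s$ for every $t$.

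Put $\eta^t(z)=\eta(|z|+4t)$. If $x,X_i\in Q$ and $y,X_j\in Q'$, then $\eta_\ep(X_i-X_j)\ge\eta^t_\ep(x-y)$. Fix an open set $D'\Subset D$ and let $F_n(x,z)=(U_n(x+\ep z)-U_n(x))/\ep$. Jensen's inequality on all pairs of cells gives
$$G_n(u_n)\ge\frac{1-o(1)}\sigma\int_{D'}\int F_n(x,z)^2\rho(x)\rho(x+\ep z)\,\eta^t(z)\,dz\,dx .$$
Let $\Xi$ be a weak limit point of $F_n\sqrt{\rho(x)\rho(x+\ep z)}$ in $L^2(\eta^tdz\,dx)$. Since $\rho^{-1/2}\in L^4$, the functions $(\rho(x)\rho(x+\ep z))^{-1/2}$ converge strongly to $1/\rho(x)$ in the same space. So, along a subsequence, $F_n\rightharpoonup\Xi/\rho$ weakly in $L^1(\eta^tdz\,dx)$.

Testing against smooth functions, and moving the difference quotient onto them, identifies this limit as $z\cdot\nabla u(x)$. By weak lower semicontinuity of the norm,
$$\lim G_n(u_n)\ge\frac1\sigma\int z_1^2\eta^t(z)\,dz\int_{D'}|\nabla u|^2\rho^2dx .$$
Letting $t\to0$ and $D'\uparrow D$ completes the proof.
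\end{proof}

\begin{lemma}\label{sand}
Assume \eqref{I}, and let $\lambda_k^{\cH}$ be the eigenvalues of $G$ on $\cH$. Almost surely, for every $k$,
$$\lambda_k\le\liminf_n\lambda_k^n\le\limsup_n\lambda_k^n\le\lambda_k^{\cH}.$$
If $\cH=\cW$, then $L_n$ is consistent.
\end{lemma}

\begin{proof}
In the min-max formula for $\lambda_k^{\cH}$ it suffices to use $k$-dimensional spaces of smooth functions. On each such space, $G_n\to G$ and $\|\cdot\|_{L^2(m_n)}\to\|\cdot\|_{L^2(m)}$ by Lemma \ref{blow}. This gives the upper bound.

Let $u^n_1,u^n_2,\dots$ be orthonormal eigenvectors of $L_n$. By Lemma \ref{comp}, every subsequence has a further subsequence along which $u_i^n\to u_i$ for all $i\le k$. The limits lie in $\cW$ and are orthonormal in $L^2(m)$. Applying the lemma to linear combinations, we see that $G\le\liminf\lambda_k^n$ on the unit sphere of their span. This gives the lower bound.

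If $\cH=\cW$, then $\lambda_i^n\to\lambda_i$, and so $G(u_i)\le\lambda_i$ for each $i$. By induction and Rayleigh's principle, $u_i$ is an eigenfunction with eigenvalue $\lambda_i$. Fix Borel representatives of a basis of eigenfunctions. By the law of large numbers, almost surely $\|f-\phi\|_{L^2(\nu_n)}\to\|f-\phi\|_{L^2(\nu)}$ for all $f$ in their span and all $\phi$ in a countable dense subset of $C(\overline D)$. With \eqref{conv}, this gives $\|u_k^n-u_k\|_{L^2(\nu_n)}\to0$ along the further subsequence. Since the first subsequence was arbitrary, $L_n$ is consistent.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

We need a discrete trace inequality. Let $U$ be a function on the cells of a square lattice of mesh $h$ in the plane. Write $U_P$ for its average over a finite set $P$ of cells, and write $Q\sim Q'$ when two cells share a side.

\begin{lemma}\label{trace}
Let $P$ be a lattice rectangle whose width lies in $[r/9,r]$ and whose height is at most $r$. Let $I\subset P$ be a vertical run of cells of length at least $\theta r/9$. Then
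$$|U_I-U_P|^2\le\frac C\theta\sum_{Q\sim Q'\text{ in }P}|U_Q-U_{Q'}|^2 ,$$
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Denote the sum by $\Sigma$, and let $P'$ be the union of the rows of $P$ which meet $I$. The Cauchy--Schwarz inequality along these rows gives $|U_I-U_{P'}|^2\le9\Sigma/\theta$. The discrete Poincar\'e inequality gives $\sum_{Q\subset P}|U_Q-U_P|^2\le C(r/h)^2\Sigma$. Since $P'$ has at least $\theta(r/h)^2/81$ cells, $|U_{P'}-U_P|^2\le C\Sigma/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The density will depend on parameters $\delta\in(0,1)$, $K\ge1$ and $N\ge\max(K,1/\delta)$, to be chosen in this order. Constants $c,C,C_1,C_2$ do not depend on them. Planar sets and functions are identified with their extensions to $\R^2\times(0,1)^{d-2}$ which do not depend on the last $d-2$ variables.

\step{1} We choose the scales. Dividing by constants, assume that $A_4=B_4=1$. In this proof we set, for $j\ge0$,
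$$\alpha_j=\inf_{p\ge4}2^{j/p}A_p,\qquad\beta_j=\inf_{p\ge4}2^{j/p}B_p,\qquad b_j=\frac1{\alpha_j\beta_j},\qquad r_j=9^{-j}.$$
Then $\alpha_0=\beta_0=1$, and the ratios $\alpha_{j+1}/\alpha_j$ and $\beta_{j+1}/\beta_j$ lie in $[1,2^{1/4}]$. By monotonicity, $b_j\le\sup_{p\ge4}2^{-j/p}/(A_pB_p)$. Group the values of $p$ dyadically. Cauchy's condensation test gives
$$\sum_jb_j\le\sum_{k\ge2}\sum_j\frac{2^{-j/2^{k+1}}}{A_{2^k}B_{2^k}}\le C\sum_k\frac{2^k}{A_{2^k}B_{2^k}}<\infty .$$

Let $l_j$ be the least positive integer with $9^{-l_j}\le b_j^{2/3}$. Choose levels $1\le j_1<j_2<\cdots$ such that
$$b_{j_k}\le8^{-k},\qquad j_{k+1}\ge j_k+l_{j_k}+k .$$
We call these levels \emph{thin} and the others \emph{ordinary}. Put $\theta_j=9^{-l_j}$ at thin levels and $\theta_j=1$ at ordinary levels. At thin levels $b_j/\theta_j\le9b_j^{1/3}$, so
\begin{equation}\label{sumb}
\sum_jb_j/\theta_j<\infty .
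\end{equation}

\step{2} We define the density. Divide the unit square into $9\times9$ tiles $(a,a')$, where $a$ is the column and $a'$ is the row. A \emph{pattern} declares some tiles to be \emph{children} and some rectangles to be \emph{conductors}. The rest of the square is \emph{insulator}. In every pattern, columns $1$ and $9$ are conductors. We use three patterns.
\begin{itemize}
\item \emph{Series.} The children are $(3,5)$ and $(7,5)$. The other tiles of row $5$ are conductors.
\item \emph{Parallel.} The children are $(5,3)$ and $(5,7)$. The other tiles of rows $3$ and $7$ are conductors.
\item \emph{Thin.} The only child is $(5,5)$. The other tiles of row $5$ are conductors, except that in $(3,5)$ and $(7,5)$ only the \emph{strip} $|x_2-\frac12|\le\theta_j/2$ is a conductor.
\end{itemize}
The square of level $0$ is $[0,1]^2$. All squares of level $j$ carry a rescaled copy of the same pattern, and their children are the squares of level $j+1$. Let $\Omega_j$ be the union of the squares of level $j$. They have side $r_j$, and $|\Omega_j|\le(2/81)^j$.

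Set $c_0=1$. Let $c_{j+1}$ be $c_j/2$, $2c_j$ or $c_j$ according as the pattern of level $j$ is series, parallel or thin. At thin levels we use the thin pattern. At an ordinary level we use the series pattern if $c_j\ge\beta_j/\alpha_j$, and the parallel pattern otherwise.

The quantity $|\log_2(c_j\alpha_j/\beta_j)|$ starts at $0$. If it is at most $2$, then it is at most $5/4$ after an ordinary level. A thin level increases it by at most $1/4$, and no two thin levels are consecutive. So it never exceeds $2$, and
\begin{equation}\label{cj}
c_j\beta_j^{-2}\le4b_j,\qquad \frac1{4b_j}\le c_j\alpha_j^2\le\frac4{b_j}.
\end{equation}

Let $D_1,D_2,D_3$ be the unit cubes in $D$ on which $x_1$ lies in $(-1,0)$, $(1,2)$, $(3,4)$ respectively. Define, almost everywhere in $D$,
$$\varrho=\begin{cases}K\alpha_j&\text{on the conductors of level }j,\\ 1/\beta_j&\text{on the insulator of level }j,\\ N&\text{on }D_1\cup D_2,\\ 1&\text{where }2<x_1<3,\\ \delta N&\text{on }D_3.\end{cases}$$
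Put $Z=\int_D\varrho\,dx$ and $\rho=\varrho/Z$. For $p\ge4$ we have $\alpha_j^p\le2^jA_p^p$ and $\beta_j^p\le2^jB_p^p$. Therefore
$$\int_{\Omega_0}\varrho^p\,dx\le2(KA_p)^p,\qquad\int_D\varrho^{-p}dx\le6B_p^p .$$
This proves \eqref{class}. Fix exponents satisfying \eqref{I}, and note that $\|1/\varrho\|_{p_2}\le C$.

For small $\ep$, let $J=J(\ep)$ be the least integer with $r_J\le\ep/(4d)$. We say that $\ep$ is
\begin{align*}
&\text{\emph{separating}}&&\text{if }\ b_j^{1/12}r_j\le\ep\le r_j/200\ \text{ for some thin level }j,\\
&\text{\emph{joining}}&&\text{if }\ j_k+l_{j_k}\le J(\ep)\le j_{k+1}\ \text{ for some }k .
\end{align*}
Each of these two sets contains intervals which tend to $0$ and whose ratio of endpoints tends to infinity. Since $\inf_n\ep_{n+1}/\ep_n>0$, the sequence $\ep_n$ is separating infinitely often and joining infinitely often.

\step{3} We claim that, along separating $\ep_n$, there are functions $w^{(n)}$ equal to $0$ on $D_1$ and $1$ on $D_2$ such that
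\begin{equation}\label{broken}
\limsup Z^2G_n(w^{(n)})\le C .
\end{equation}
Fix a smooth function $\phi$ on $\R$, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Fix a smooth $\chi$ supported in $(\frac19,\frac89)$ and equal to $1$ on $[\frac16,\frac56]$. Put
\begin{align*}
\Phi_1(x)&=(1-\chi(x_2))\phi(x_1)+\chi(x_2)\,\phi(9x_1-4),\\
\Phi_2(x)&=(1-\chi(x_2))\phi(x_1)+\tfrac12\chi(x_2)\big(\phi(9x_1-2)+\phi(9x_1-6)\big).
\end{align*}
Both agree with $\phi(x_1)$ outside $[\frac19,\frac89]^2$. Associate $\Phi_2$ with the series pattern and $\Phi_1$ with the other two. The associated function has zero gradient within distance $1/27$ of the conductors. Within distance $1/27$ of each child it equals a constant plus a rescaled copy of $\phi(x_1)$, whose amplitude is $\frac12$ for $\Phi_2$ and $1$ for $\Phi_1$.

Let $\ep$ be separating, with thin level $j$. Start from the function $\phi(x_1)$. For $i=0,\dots,j-1$ in turn, replace the copy of $\phi(x_1)$ in each square of level $i$ by the corresponding copy of the associated function. Finally, in the squares of level $j$, replace it by $\Phi_2$. Call the resulting smooth function $w$. It equals $0$ for $x_1\le0$ and $1$ for $x_1\ge1$.

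Let $a_i$ be the amplitude at level $i$. By induction, $c_i$ is $a_i^2$ times the number of squares of level $i$. Thus, for $i\le j$,
\begin{equation}\label{grad}
|\nabla w|\le Ca_i/r_i\ \text{ on }\Omega_i\setminus\Omega_{i+1},\qquad(a_i/r_i)^2|\Omega_i|=c_i .
\end{equation}
Moreover, $\nabla w=0$ within distance $r_j/27$ of $D\setminus\Omega_0$, of $\Omega_{j+1}$, and of every conductor other than the strips of level $j$. For a conductor of level $i<j$, this holds because the later replacements take place at distance at least $r_{i+1}/9$ from the complement of $\Omega_{i+1}$. At level $j$, it holds because the child and all conductors other than the strips lie in the conductors of the series pattern.

Since $D$ is convex, \eqref{dom} gives
$$Z^2G_n(w)\le C\int_D\ \sup_{D\cap B(x,2\ep)}|\nabla w|^2\ \Big(\ep^{-d}\int_{D\cap B(x,2\ep)}\varrho\Big)^2dx .$$
Suppose that the integrand is nonzero at $x$. Since $4\ep<r_j/27$, we have $x\in\Omega_i\setminus\Omega_{i+1}$ for some $i\le j$. The set $D\cap B(x,2\ep)$ then meets only insulator of levels $i-1,i,i+1$ and, if $i\ge j-1$, possibly one strip of level $j$. Hence
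$$\ep^{-d}\int_{D\cap B(x,2\ep)}\varrho\le\frac C{\beta_i}+C\,\mathbf 1_{\{i\ge j-1\}}\,K\alpha_j\frac{\theta_jr_j}\ep ,$$
and the supremum of $|\nabla w|$ is at most $Ca_i/r_i$. By \eqref{cj} and \eqref{grad},
$$Z^2G_n(w)\le C\sum_i\frac{c_i}{\beta_i^2}+CK^2c_j\alpha_j^2\theta_j^2\Big(\frac{r_j}\ep\Big)^2\le C\sum_ib_i+CK^2b_j^{1/6}.$$
Here we used $\theta_j\le b_j^{2/3}$ and $r_j/\ep\le b_j^{-1/12}$. Since $j\to\infty$ as $n\to\infty$, this proves \eqref{broken}.

\step{4} Now let $\ep$ be joining. Partition $D$ into the lattice cubes of side $h=r_J$. Since $\ep/(36d)<h\le\ep/(4d)$, Lemma \ref{count} applies to these partitions, and we work on the event that its conclusion holds. For a function $u$ on the sample, let $U_Q$ be its average over the sample points in the cube $Q$. We claim that, for large $n$ and all $u$,
\begin{equation}\label{joined}
|U_{D_1}-U_{D_2}|^2\le CK^{-2}Z^2G_n(u).
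\end{equation}

The cubes form $h^{2-d}$ layers parallel to the $(x_1,x_2)$-plane. For a set $P$ of cubes in one layer, put
$$\cE(P)=\sum_{Q\sim Q'\text{ in }P}\varrho_Q\varrho_{Q'}|U_Q-U_{Q'}|^2,$$
where $\varrho_Q$ is the mean of $\varrho$ on $Q$. As in \eqref{cells}, the average over the layers of their energies is at most $CZ^2G_n(u)$. By Jensen's inequality, it suffices to bound the left side of \eqref{joined}, computed in one layer, by $CK^{-2}$ times the energy of that layer.

Because $\ep$ is joining, all conductors of levels $i<J$, including the strips, are lattice rectangles. For a square $S$ of level $i\le J$, let $\Delta(S)$ be the average of $U$ on its last lattice column minus the average on its first. We find numbers $R_i$ with
$$\Delta(S)^2\le R_i\,\cE(S).$$
A square of level $J$ is a single cell, so we can take $R_J=0$.

Let $S$ have level $i<J$ and children $S_1,S_2$, or only $S_1$. Let $\cE'$ be $\cE(S)$ minus the energies of the children. Consider a lattice edge with one end in a conductor of $S$ and the other end in a conductor or a child of $S$. Its weight $\varrho_Q\varrho_{Q'}$ is at least $cK^2\alpha_i^2$. Indeed, if $i+1<J$, then the outer lattice columns of a child lie in that child's conductors. If $i+1=J$, then the mean of $\varrho$ on the child is at least $\frac29K\alpha_J$.

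Follow a conducting row from the left side of $S$ to the right side. It consists of a bounded number of conducting rectangles and children. Consecutive pieces meet along vertical segments of length at least $\theta_ir_i/9$, and each child is met along a whole side. Inside each conductor we apply Lemma \ref{trace}. Across each segment, the squared difference of the averages on the two adjacent runs is at most the sum of $|U_Q-U_{Q'}|^2$ over the crossing edges. This gives
$$|\Delta(S)-\Delta'|^2\le\frac{C\cE'}{\theta_iK^2\alpha_i^2},\qquad\text{where}\quad\Delta'=\begin{cases}\Delta(S_1)+\Delta(S_2)&\text{(series)},\\ \frac12\Delta(S_1)+\frac12\Delta(S_2)&\text{(parallel)},\\ \Delta(S_1)&\text{(thin)}.\end{cases}$$
In the parallel case we have averaged over the two rows.

In all three cases, the squares of the coefficients in $\Delta'$ add up to $c_i/c_{i+1}$. By the Cauchy--Schwarz inequality, we can therefore take
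$$R_i=\frac{c_i}{c_{i+1}}R_{i+1}+\frac C{\theta_iK^2\alpha_i^2}.$$
Divide by $c_i$ and sum. By \eqref{cj} and \eqref{sumb},
$$R_0=\frac C{K^2}\sum_{i<J}\frac1{\theta_ic_i\alpha_i^2}\le\frac C{K^2}\sum_i\frac{b_i}{\theta_i}\le\frac C{K^2}.$$
Finally, $\varrho=N\ge K$ on $D_1$ and $D_2$, and these cubes meet $\Omega_0$ along whole sides. One more application of Lemma \ref{trace} to each of them proves \eqref{joined}.

\step{5} We deduce the behavior of the second eigenvector. Put
$$\tau=\delta^\gamma,\qquad\kappa_n=Z^2(N/Z)^\gamma\lambda_2^n .$$
By Lemma \ref{blow}(2), the masses $m_n(D_1)$ and $m_n(D_2)$ tend to $(N/Z)^\gamma$, and $m_n(D_3)$ tends to $\tau(N/Z)^\gamma$. Use $\phi(x_1-2)$ and $w^{(n)}$ as test functions for $\lambda_2^n$. By Lemma \ref{blow}(3) and \eqref{broken},
\begin{equation}\label{kappa}
\limsup_n\kappa_n\le C/\tau,\qquad\limsup_{\ep_n\text{ separating}}\kappa_n\le C_1 .
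\end{equation}
By Lemma \ref{sand}, $\liminf\lambda_2^n\ge\lambda_2>0$. So for large $n$ every second eigenvector $u_n$ is orthogonal to the constants. Normalize it by $\int u_n^2dm_n=(N/Z)^\gamma$, so that $Z^2G_n(u_n)=\kappa_n$.

By Lemma \ref{comp}, every subsequence has a further subsequence along which $\kappa_n\to\kappa\le C/\tau$ and $u_n\to f$, where
$$\int_Df^2(\varrho/N)^\gamma dx=1,\qquad\int_Df\,(\varrho/N)^\gamma dx=0,\qquad\int_D|\nabla f|^2\varrho^2dx\le\kappa .$$
Let $f_i$ be the mean of $f$ on $D_i$. Then $|f_1|\le1$. Lemma \ref{sob}, applied with the weight $\varrho$, and Poincar\'e's inequality on $D_i$ give
\begin{equation}\label{blocks}
\|f\|_s+|f_3|\le C_2(1+\sqrt\kappa),\qquad\|f-f_i\|_{L^2(D_i)}\le\frac{C\sqrt\kappa}{\delta N}.
\end{equation}
Outside $D_1\cup D_2\cup D_3$, the $L^{p_1}$ norm of $\varrho$ does not depend on $N$. H\"older's inequality and \eqref{blocks} therefore give
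\begin{equation}\label{three}
f_1^2+f_2^2+\tau f_3^2=1+o(1),\qquad f_1+f_2+\tau f_3=o(1).
\end{equation}
Here $o(1)$ tends to zero as $N\to\infty$ with $\delta,K$ fixed, uniformly over all bandwidth sequences and all such limits $f$.

If $\kappa\le2C_1$, then $|f_3|\le C_2(1+\sqrt{2C_1})$. So we can fix $\delta<1/20$ so small that, for any $K$ and all sufficiently large $N$, \eqref{three} yields
\begin{equation}\label{opp}
\kappa\le2C_1\quad\Longrightarrow\quad f_1f_2<0\ \text{ and }\ |f_1|,|f_2|\ge\tfrac12 .
\end{equation}
By \eqref{kappa}, this applies to every limit along separating bandwidths.

Consider now a limit along joining bandwidths. The density is constant on $D_1$ and on $D_2$. So Lemma \ref{count} and $u_n\to f$ show that the averages $U_{D_i}$ formed from $u_n$ tend to $f_i$ for $i=1,2$. By \eqref{joined}, $|f_1-f_2|^2\le C/(\tau K^2)$. Fix $K$ so large that
$$|f_1-f_2|\le\sqrt\tau/10 .$$
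Then \eqref{opp} forces $\kappa>2C_1$. Together with \eqref{kappa}, this proves (a).

For such a limit and large $N$, \eqref{three} gives $|f_1+f_2|\le2\sqrt\tau$. Hence $f_1^2+f_2^2\le3\tau$, and so $\tau f_3^2\ge\frac12$. Using \eqref{three} again, $|f_1+f_2|\ge\sqrt\tau/2$. Therefore $f_1$ and $f_2$ have the same sign, and $|f_1|,|f_2|\ge\sqrt\tau/5$.

In both cases, apply Chebyshev's inequality and \eqref{conv} on $D_i$, for $i=1,2$. The proportion of sample points in $D_i$ at which $u_n$ does not have the sign of $f_i$ has upper limit at most $\|f-f_i\|^2_{L^2(D_i)}/f_i^2$. By \eqref{blocks}, this is less than $1/100$ when $N$ is large. Since the subsequence was arbitrary, (b) holds for all large $n$ with $\ep_n$ separating, and (c) holds for all large $n$ with $\ep_n$ joining.

Finally, $\nu(D_1)=\nu(D_2)\to1/(2+\delta)$ as $N\to\infty$. Taking $\delta\le1/50$ from the start makes these probabilities at least $0.49$. The parameters can be chosen to serve for both values of $\gamma$. This completes the proof of Theorem \ref{T2}.
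\end{proof}

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}
The sequence $\ep_n$ is admissible. Take $p_1=1$, $p_2=\infty$, $q=2$ and $s=\infty$. Lemma \ref{blow}(1) is unchanged. We have $[1]_n\to\rho$ almost everywhere, and hence in $L^1$ by Scheff\'e's lemma. The space $H^1(0,1)$ embeds compactly in $C[0,1]$, so $G$ has discrete spectrum on $\cW$. The proof of Lemma \ref{comp} also applies, with continuous limits $u$ and with \eqref{jensen} replaced by $\rho_Q\ge c$. By the proof of Lemma \ref{sand}, it remains to show that $\limsup\lambda_k^n\le\lambda_k$.

Smooth functions may now have infinite energy, so we use other test functions. Let $\cW_0$ consist of those $u\in\cW$ for which $M\rho$ is essentially bounded on $\{u'\ne0\}$. This is a linear space. It is dense in $\cW$, as one sees by replacing $u'$ with $u'\mathbf 1_{\{M\rho\le T\}}$ and letting $T\to\infty$.

For $x<y$ we have $|u(y)-u(x)|^2\le(y-x)\int_x^y|u'|^2$. Hence
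$$G_n(u)\le\int_0^1|u'(r)|^2\omega_n(r)\,dr,\qquad\omega_n(r)=\frac2{\sigma\ep^2}\iint_{x<r<y}(y-x)\,\eta_\ep(y-x)\,d\nu_n(x)\,d\nu_n(y).$$
By \eqref{dom}, $\omega_n\le C(M\rho)^2$. By Lemma \ref{blow}(1), for almost every $r$,
$$\omega_n(r)\longrightarrow\frac{2\rho(r)^2}\sigma\int_0^\infty z^2\eta(z)\,dz=\rho(r)^2 .$$
So the quadratic forms $\int|u'|^2\omega_n$ converge to $G$ on $\cW_0$, by dominated convergence. Functions in $\cW_0$ are continuous on $[0,1]$, so their norms in $L^2(\nu_n)$ converge as well. The min-max formula gives $\limsup\lambda_k^n\le\lambda_k$.
\end{proof}

\subsection{Proof of Corollary \ref{C1}}

\begin{proof}
Under (i), every density satisfying \eqref{class} satisfies \eqref{carleman}. So Theorem \ref{T1} gives (ii) and (iii). If (i) fails, take the density of Theorem \ref{T2} and the admissible sequence $\ep_n=n^{-1/(2d)}$. Then $\lambda_2^n$ does not converge, so (ii) fails. By Lemma \ref{sand}, $\lambda_2<\lambda_2^{\cH}$ for this density, so (iii) fails too.
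\end{proof}

\begin{rem}
Condition \eqref{carleman} is sharp for moment classes, but it is not necessary for an individual density. Lemma \ref{sand} gives consistency whenever \eqref{I} holds and $\cH=\cW$. For example, suppose that $\rho^2$ is comparable on $D$ to a Muckenhoupt $A_2$ weight. In the notation of Lemma \ref{HW}, we then have $Mg\in L^2(\rho^2dx)$, so $\xi_j\to0$ and $G(u_j-u)\to0$. This covers $\rho\asymp|x-x_0|^a$ with $|a|<1$ and $d\ge2$. Zeros of higher order, such as those in \cite[Theorem 1.2]{LLL}, violate \eqref{I} and are not treated here.
\end{rem}

\end{document}
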